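# On restarted GMRES with the generalized shift-splitting preconditioner for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized shift-splitting iteration converges for all shifts $\alpha,\beta>0$ on saddle point problems whose (1,1)-block $A$ is symmetric positive definite and whose (2,2)-block is symmetric positive semidefinite. In practice it is used as a preconditioner for restarted GMRES($k$). We determine when this method converges, assuming exact arithmetic, exact preconditioner solves and the Euclidean inner product. Given $a>0$, it converges for every such problem with $\lambda_{\min}(A)\ge a$ if and only if $(\alpha+\beta)/2$ is at most the largest eigenvalue of an explicit $k\times k$ Toeplitz matrix. Otherwise it fails on an open set of matrices and right-hand sides. In particular, for each $k$, convergence is unconditional if and only if $\alpha=\beta$. For the relaxed preconditioner the criterion is $\beta\le 4k^2a$.

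## 1 Introduction

We are concerned with real linear systems of the form

$$
\mathcal Au=b,\qquad \mathcal A=\begin{pmatrix}A&B^T\\-B&C\end{pmatrix},\tag{1}
$$

in which $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $C\in\mathbb R^{m\times m}$ is symmetric positive semidefinite and $B\in\mathbb R^{m\times n}$ has rank $m$. Such a matrix is nonsingular [3]. Applications and solution methods are surveyed in [4]. For $a>0$, we write $\mathcal S(a)$ for the class of these matrices, of all sizes, that satisfy $\lambda_{\min}(A)\ge a$.

Shift-splitting was introduced by Bai, Yin and Su [2]. For $C=0$ it was carried over to (1) by Cao, Du and Niu [5], and given a second shift by Chen and Ma [6]. Salkuyeh, Masoudi and Hezari [20] allowed $C\neq0$. Up to a scalar factor, their preconditioner is

$$
\mathcal P=\Omega+\mathcal A,\qquad \Omega=\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix}.
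$$

They call it MGSS when $\alpha,\beta>0$, and relaxed MGSS (RMGSS) when $\alpha=0<\beta$. They prove that the stationary MGSS iteration converges for all positive shifts. Their experiments use a different method, namely preconditioned GMRES(5), with equal shifts, unequal shifts and the relaxed preconditioner. Later papers give eigenvalue bounds and further variants [1, 16, 18, 21]. Eigenvalues alone, however, do not determine the behavior of GMRES [14]. It is therefore natural to ask whether the restarted method inherits the unconditional convergence and, if it does not, how long the restart must be.

The closest earlier results are the sufficient conditions for non-stagnation of Simoncini and Szyld [23], which Simoncini [22] developed for other saddle point preconditioners. They rest on finding a polynomial of the matrix whose symmetric part is definite. The equations of stagnation were studied by Zavorin, O'Leary and Elman [24], and Embree [8] exhibited regions of stagnating initial residuals for small matrices. Analyses in weighted norms [7, 9, 17] either change the inner product of GMRES or pay a norm-equivalence factor. None of these works gives an exact condition on the shifts.

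We obtain such a condition for every restart length $k$. Put $\omega_0=\sqrt{\beta(a+\alpha)}$ and

$$
F(\omega)=\frac{a\beta}{2\omega}+\sqrt{\alpha\beta+\frac{a^2\beta^2}{4\omega^2}},\qquad
F\Big(\omega_0\frac{1-z}{1+z}\Big)=f_0+2\sum_{j\ge1}f_jz^j,\tag{2}
$$

with the principal square root. Let $\tau_k$ be the largest eigenvalue of the Toeplitz matrix $(f_{|i-j|})_{i,j=1}^k$. We prove that GMRES($k$), preconditioned by $\mathcal P$ on either side, converges for all matrices in $\mathcal S(a)$ and all right-hand sides if and only if

$$
\frac{\alpha+\beta}{2}\le\tau_k .\tag{3}
$$

Here and below, the arithmetic and the solves with $\mathcal P$ are exact, and GMRES uses the Euclidean inner product. For fixed unequal positive shifts, the restart length required by (3) is of order $1/a$ as $a\to0$. For RMGSS it is exactly $\lceil\frac12\sqrt{\beta/a}\,\rceil$.

Section 2 proves the criterion and its consequences. Section 3 contains examples, and Section 4 concludes.

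## 2 Restarted GMRES with the generalized shift-splitting preconditioner

Fix $a>0$, $\alpha\ge0$, $\beta>0$ and $k\ge1$, and set

$$
c=a\beta,\qquad s=\frac{\alpha+\beta}2,\qquad d=\frac{\beta-\alpha}2,\qquad \mathcal T=\mathcal P^{-1}\mathcal A .
$$

Thus $\omega_0^2=c+\alpha\beta$ and $s^2-d^2=\alpha\beta$. We write $\operatorname{sym}X=(X+X^T)/2$. With $J=\operatorname{diag}(I_n,-I_m)$ we have $\mathcal A^T=J\mathcal AJ$ and $\mathcal P^T=J\mathcal PJ$. Hence the right-preconditioned matrix is

$$
\mathcal A\mathcal P^{-1}=J\mathcal T^TJ.\tag{4}
$$

Let $\Pi_k$ be the space of real polynomials of degree at most $k$ that vanish at $0$. A cycle of GMRES($k$) [19] for $\mathcal T$ replaces the residual $r$ by the shortest vector $r-p(\mathcal T)r$ with $p\in\Pi_k$. We call $r\ne0$ *stagnant* if the cycle leaves it unchanged. This means that $r^Tp(\mathcal T)r=0$ for all $p\in\Pi_k$.

For $\lambda$ near $1$, consider

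$$
\Theta(\lambda)=(\lambda\Omega+\mathcal A)^{-1}\mathcal A=\sum_{j\ge0}(1-\lambda)^j(I-\mathcal T)^j\mathcal T,
$$

and introduce the variables

$$
\omega=\sqrt{\beta\lambda(a+\alpha\lambda)},\qquad v=-\omega^2,\qquad z=\frac{\omega_0-\omega}{\omega_0+\omega}.
$$

Each is a local coordinate at $\lambda=1$, where $\omega=\omega_0$. We write $\varphi\equiv\psi$ if $\varphi-\psi$ vanishes to order at least $k$ at this point. The polynomials $(1-t)^jt$, $0\le j<k$, form a basis of $\Pi_k$, so

$$
r\neq 0\text{ is stagnant}\iff r^T\Theta(\lambda)r\equiv0.\tag{5}
$$

The function $F$ is analytic with positive real part for $\operatorname{Re}\omega>0$, and it satisfies

$$
F-\frac{\alpha\beta}{F}=\frac c\omega .\tag{6}
$$

For $\lambda>0$, the positive solution of (6) is $F=\omega/\lambda$. In particular $F(\omega_0)=\omega_0$.

For a function $\varphi=\varphi_0+2\sum_{j\ge1}\varphi_jz^j$ with real coefficients, let $K(\varphi)=(\varphi_{|i-j|})_{i,j=1}^k$. This matrix is positive semidefinite if $\varphi$ is analytic with nonnegative real part in $|z|<1$, that is, for $\operatorname{Re}\omega>0$ [15].

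**Lemma 1.** *We have*

$$
k\big(\omega_0-\sqrt{\alpha\beta}\big)\le\tau_k-\sqrt{\alpha\beta}\le \frac{kc}{\omega_0}.\tag{7}
$$

*Moreover, the entries of an eigenvector of $K(F)$ for $\tau_k$ have a nonzero sum.*

*Proof.* Taking real parts in (6) gives $|F|^2>\alpha\beta$. Hence $0\le\operatorname{Re}(\alpha\beta/F)\le\sqrt{\alpha\beta}$. Let $\mathbf 1$ be the vector of ones. By (6),

$$
K(F)=\frac c{\omega_0}\mathbf 1\mathbf 1^T+\sqrt{\alpha\beta}\,I-R,\qquad R=K\Big(\sqrt{\alpha\beta}-\frac{\alpha\beta}F\Big)\succeq0 .
$$

This proves the upper bound. The largest eigenvalue of $R$ is at most its trace, which is $k(\sqrt{\alpha\beta}-\alpha\beta/\omega_0)$. The Rayleigh quotient of $K(F)$ at $\mathbf 1$ then gives the lower bound. On vectors orthogonal to $\mathbf 1$, the Rayleigh quotient is at most $\sqrt{\alpha\beta}<\tau_k$. ∎

A *Foster function* is a function of the form $L(\omega)=\omega\,\ell(-\omega^2)$, where

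$$
\ell(v)=\gamma+\sum_{i=1}^{\nu}\frac{\gamma_i}{\delta_i-v},\qquad \gamma\ge0,\quad\gamma_i>0,
$$

and the $\delta_i\ge0$ are distinct. We allow $\nu=0$. Foster's theorem [12] states that every odd real rational function with positive real part for $\operatorname{Re}\omega>0$ has this form.

**Lemma 2.**

*(i) There is a Foster function $L\equiv\tau_k-F$ with all $\delta_i>0$ and $N\le k-1$. Here $N=2\nu$ if $\gamma=0$, and $N=2\nu+1$ if $\gamma>0$.*

*(ii) If $s'>\tau_k$, there is a Foster function $L\equiv s'-F$ for which $\ell$ has a pole at $0$ and at least $k$ positive poles.*

*(iii) If $L\equiv s'-F$ is a Foster function and $\Delta(v)=s'^2-\alpha\beta+c\,\ell(v)-v\,\ell(v)^2$, then $\Delta\equiv s'(2L+c/\omega)$.*

*Proof.* By Carathéodory's theorem [15, Chapter 4], a positive semidefinite Toeplitz matrix is the moment matrix of a finitely supported nonnegative measure $\mu$ on the unit circle. If the matrix is real, we may take $\mu$ invariant under conjugation. The matrix then equals $K(L)$ for

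$$
L=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta).
$$

Atoms at $-1$, at $1$ and at a pair $e^{\pm i\theta}$ contribute positive multiples of $\omega$, of $1/\omega$ and of $\omega/(\omega^2+\omega_0^2\tan^2\frac\theta2)$, respectively. So $L$ is a Foster function.

For (i), apply this to $\tau_kI-K(F)$. Let $(q_0,\dots,q_{k-1})$ be a null vector of this matrix and put $q(\zeta)=\sum q_j\zeta^j$. Then $\int|q|^2d\mu=0$, so $\mu$ has at most $k-1$ atoms. None of them is at $1$, because $q(1)\ne0$ by Lemma 1.

For (ii), take any Foster function $L_0$ with the required poles. Apply the construction to $s'I-K(F)-\varepsilon K(L_0)$, which is positive definite for small $\varepsilon>0$, and add $\varepsilon L_0$ to the result.

For (iii), substitute $F\equiv s'-L$ in $F^2-cF/\omega-\alpha\beta=0$. ∎

If $A=aI$ and $C=0$, the singular value decomposition of $B$ splits (1) into blocks of order at most two, as in [11]. The blocks of order two are

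$$
\mathcal A_\sigma=\begin{pmatrix}a&\sigma\\-\sigma&0\end{pmatrix}.
$$

For every real $\sigma$, the corresponding matrices $\mathcal T$ and $\Theta$ are

$$
T_\sigma=\frac{Z_\sigma+\sigma^2I}{\omega_0^2+\sigma^2},\qquad
\Theta_\sigma=\frac{\lambda Z_\sigma+\sigma^2I}{\omega^2+\sigma^2},\qquad
Z_\sigma=\begin{pmatrix}c&\beta\sigma\\-\alpha\sigma&0\end{pmatrix}.
$$

Since $F=\omega/\lambda$, a unit vector $e$ with $e^TZ_\sigma e=\sigma^2l$ satisfies

$$
F\,e^T\Theta_\sigma e=\sigma^2\,\frac{F+\omega l}{\sigma^2-v}.\tag{8}
$$

The next lemma shows that these blocks govern all of $\mathcal S(a)$. The device of representing a dissipative system through Herglotz's theorem is well known (see, e.g., [10]). Here it is applied in the variable $\omega$, which retains the bound $A\succeq aI$.

**Lemma 3.** *Let $\mathcal A\in\mathcal S(a)$ and $r\in\mathbb R^{n+m}$. There are a number $\kappa\ge0$ and a finite measure $\Sigma$ on $\mathbb R$, with real symmetric positive semidefinite $2\times2$ values, such that for every polynomial $p$*

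$$
r^Tp(\mathcal T)r=\int\operatorname{tr}\big(p(T_\sigma)\,d\Sigma(\sigma)\big)+\kappa\,p(1).\tag{9}
$$

*Proof.* Write $r=(x;y)$ and $\phi=F/\beta$. For $\operatorname{Re}\omega>0$, define

$$
\mathcal N=\begin{pmatrix}\omega I+\phi^{-1}(A-aI)&B^T\\-B&\omega I+\phi C\end{pmatrix},\qquad
M=\begin{pmatrix}x&0\\0&y\end{pmatrix}^{T}\mathcal N^{-1}\begin{pmatrix}x&0\\0&y\end{pmatrix}.
$$

Both $\phi$ and $\phi^{-1}$ have positive real part, so the Hermitian part of $\mathcal N$ is at least $(\operatorname{Re}\omega)I$. Hence $\|\mathcal N^{-1}\|_2\le1/\operatorname{Re}\omega$, and the $2\times 2$ matrix $M$ has a positive semidefinite Hermitian part. Since $\mathcal N^T=J\mathcal NJ$, we have $M_{21}=-M_{12}$. Therefore $\widetilde M=\operatorname{diag}(1,-i)\,M\operatorname{diag}(1,i)$ is complex symmetric.

The function $\widetilde M$ is analytic, its Hermitian part is positive semidefinite, and $\omega\widetilde M(\omega)$ is bounded for $\omega>0$. By the matrix Herglotz theorem [13], such a function can be written uniquely as

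$$
\widetilde M(\omega)=\int\frac{d\Sigma(\sigma)}{\omega+i\sigma},
$$

where $\Sigma$ is a finite Hermitian positive semidefinite matrix measure with total mass $\lim_{\omega\to+\infty}\omega\widetilde M(\omega)$. By uniqueness $\Sigma$ is symmetric, hence real. The bound on $\mathcal N^{-1}$ gives $\operatorname{tr}\Sigma(\mathbb R)\le\|r\|_2^2$.

For $\omega>0$ the matrix $M$ is real. Separating real and imaginary parts, we find

$$
M_{ij}=\int(N_\sigma^{-1})_{ij}\,d\Sigma_{ij}(\sigma),\qquad N_\sigma=\begin{pmatrix}\omega&\sigma\\-\sigma&\omega\end{pmatrix}.
$$

For $\lambda>0$ we have $\phi\omega=a+\alpha\lambda$ and $\omega/\phi=\beta\lambda$. Thus $\lambda\Omega+\mathcal A=D\mathcal ND$ with $D=\operatorname{diag}(\phi^{1/2}I,\phi^{-1/2}I)$. The same scaling takes $N_\sigma$ to $\lambda\Omega_2+\mathcal A_\sigma$, where $\Omega_2=\operatorname{diag}(\alpha,\beta)$. It follows that

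$$
r^T(\lambda\Omega+\mathcal A)^{-1}\Omega r=\int\operatorname{tr}\big((\lambda\Omega_2+\mathcal A_\sigma)^{-1}\Omega_2\,d\Sigma(\sigma)\big).
$$

Now $(\lambda\Omega+\mathcal A)^{-1}\Omega=\sum_{j\ge0}(1-\lambda)^j(I-\mathcal T)^{j+1}$. The same expansion holds for the blocks, uniformly in $\sigma$, because $T_\sigma$ is bounded. Comparing coefficients gives (9) for $p=(1-t)^j$, $j\ge1$. The choice $\kappa=\|r\|_2^2-\operatorname{tr}\Sigma(\mathbb R)$ gives it for $p=1$. ∎

We next construct a polynomial that excludes stagnation. As in [23], we use the fact that $\operatorname{sym}(X^2)$ is the sum of the squares of the symmetric and skew-symmetric parts of $X$.

**Lemma 4.** *Take $\ell$ and $N$ from Lemma 2(i), and define the polynomials $V(v)=\prod_i(\delta_i-v)$ and $U(v)=v\,\ell(v)V(v)$. Let $H_\sigma=\operatorname{sym}Z_\sigma$. There is $p\in\Pi_k$ with $p(1)>0$ such that, for all real $\sigma$,*

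$$
\operatorname{sym}p(T_\sigma)=\frac{(VH_\sigma-UI)^2+(\tau_k^2-s^2)\,\sigma^2V^2I}{(\omega_0^2+\sigma^2)^{N+1}},\tag{10}
$$

*where $U$ and $V$ are evaluated at $\sigma^2$.*

*Proof.* Put $W(\zeta,v)=\tau_k^2vV(v)^2+(V(v)\zeta-U(v))^2$. Then

$$
W(\omega F,-\omega^2)=\omega^2V^2\big((F+L)^2-\tau_k^2\big)\equiv0.\tag{11}
$$

Note that $\deg V=\nu$, $\deg U\le N-\nu$ and $U(0)=0$. We claim that, for some $p\in\Pi_{N+1}$,

$$
p(T_\sigma)=\frac{W(Z_\sigma,\sigma^2)}{(\omega_0^2+\sigma^2)^{N+1}}.\tag{12}
$$

Suppose first that $\alpha>0$, and let $\hat v(\zeta)=\zeta(c-\zeta)/(\alpha\beta)$. The Cayley–Hamilton theorem gives $\hat v(Z_\sigma)=\sigma^2I$, and (6) gives $\hat v(\omega F)=-\omega^2$. The second identity shows that $\zeta=\omega F$ is a local coordinate near $\omega_0$, where its value is $\omega_0^2$.

The polynomial $W(\zeta,\hat v(\zeta))$ has degree at most $2N+2$ and vanishes at $0$. By (11), it is divisible by $(\omega_0^2-\zeta)^{N+1}$. Also

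$$
\alpha\beta\big(\omega_0^2+\hat v(\zeta)\big)=(\omega_0^2-\zeta)(\alpha\beta+\zeta).
$$

Hence $W(\zeta,\hat v)/(\omega_0^2+\hat v)^{N+1}=p\big(\zeta/(\alpha\beta+\zeta)\big)$ with $p\in\Pi_{N+1}$. Since $Z_\sigma=\alpha\beta\,\Omega_2^{-1}\mathcal A_\sigma$, we have $T_\sigma=(\alpha\beta I+Z_\sigma)^{-1}Z_\sigma$, and (12) follows.

Suppose next that $\alpha=0$, so that $\omega F=c=\omega_0^2$. The polynomial $W(c,v)$ has degree at most $N+1$. By (11), it equals $w(c+v)^{N+1}$ for a constant $w$. The difference $W(c,v)-W(0,v)$ has degree at most $N$. Therefore

$$
\frac{W(0,v)}{(c+v)^{N+1}}=p\Big(\frac v{c+v}\Big),\qquad p\in\Pi_{N+1},\quad p(1)=w.
$$

The matrix $Z_\sigma$ has the distinct eigenvalues $c$ and $0$. The corresponding eigenvalues of $T_\sigma$ are $1$ and $\sigma^2/(c+\sigma^2)$. So (12) holds in this case too.

The square of the skew-symmetric part of $Z_\sigma$ is $-s^2\sigma^2I$, so (12) implies (10). Finally, let $\sigma\to\infty$ in (10). Since $T_\sigma\to I$, we obtain $p(1)=\gamma^2$ if $\gamma>0$, and $p(1)=d^2+\tau_k^2-s^2=\tau_k^2-\alpha\beta$ if $\gamma=0$. Both values are positive. ∎

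**Theorem 1.** *Suppose that $(\alpha+\beta)/2\le\tau_k$ and $\mathcal A\in\mathcal S(a)$. Then GMRES($k$), preconditioned by $\mathcal P$ on the left or on the right, converges for every right-hand side and every initial guess.*

*Proof.* The norm of the residual after one cycle is an upper semicontinuous function of $r$. If no vector is stagnant, its maximum on the unit sphere is less than $1$, and the method converges linearly. By (4), $r$ is stagnant for $\mathcal A\mathcal P^{-1}$ exactly when $Jr$ is stagnant for $\mathcal T$. So it suffices to show that $\mathcal T$ has no stagnant vector.

Assume that $r$ is stagnant, and insert the polynomial of Lemma 4 in (9). The left side is zero, and both terms on the right are nonnegative. Thus $\kappa=0$, and $\Sigma$ is concentrated on the points where the matrix (10) is singular.

At $\sigma=0$, the kernel of (10) is spanned by $e_2=(0;1)$, and $T_0e_2=0$. Now let $\sigma\ne0$. If $V(\sigma^2)=0$, then $U(\sigma^2)\neq0$ and (10) is definite. Otherwise (10) is singular only if $s=\tau_k$ and

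$$
0=\det\big(H_\sigma-\sigma^2\ell(\sigma^2)I\big)=-\sigma^2\Delta(\sigma^2),\qquad \Delta=d^2+c\ell-v\ell^2 .
$$

We show that $\Sigma$ has no mass away from $0$. Only the case $s=\tau_k$ needs an argument. In that case $d^2>0$ by Lemma 1, so $\Delta>0$ for $v<0$, and $\Delta$ has finitely many positive zeros $v_j$. At $\sigma=\pm\sqrt{v_j}$, the range of $\Sigma(\{\sigma\})$ lies in the eigenspace of $H_\sigma$ for the eigenvalue $v_j\ell(v_j)$. Put $\rho_j=v_j\operatorname{tr}\Sigma(\{\pm\sqrt{v_j}\})$. Then (5), (8) and (9) give

$$
FS_1+\omega S_2\equiv0,\qquad S_1=\sum_j\frac{\rho_j}{v_j-v},\qquad S_2=\sum_j\frac{\rho_j\ell(v_j)}{v_j-v}.
$$

Let $E=\ell S_1-S_2$. This rational function vanishes at infinity, and its only possible poles are simple ones at the $\delta_i$. Since $F\equiv s-\omega\ell$, we have $sS_1\equiv\omega E$. Lemma 2(iii) now yields

$$
V^2\Delta S_1\equiv V^2(c-2v\ell)E .
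$$

The function $V^2\Delta$ is a polynomial of degree at most $N$ that vanishes at every $v_j$. The function $VE$ is a polynomial of degree less than $\nu$. Hence both sides are polynomials in $v$ of degree less than $N$. Since $N<k$, they are equal, and so

$$
S_1=\frac{(c-2v\ell)E}{\Delta},\qquad S_2=-\frac{v\ell^2+d^2}{\Delta}\,E .
$$

The factor multiplying $E$ in $S_2$ tends to $1$ as $v\to\delta_i$, and $S_2$ is regular at $\delta_i$. Therefore $E$ has no poles. It follows that $E=0$ and $S_1=0$, so every $\rho_j$ vanishes.

Thus $\Sigma$ is a single atom $w\,e_2e_2^T$ at $0$, and (9) reads $r^Tq(\mathcal T)r=w\,q(0)$ for all polynomials $q$. Since $\mathcal T$ is nonsingular, its characteristic polynomial gives $w=0$. Taking $q=1$ gives $r=0$, a contradiction. ∎

For the converse we construct stagnant vectors that attract nearby residuals.

**Lemma 5.** *Let $r_*$ be stagnant for a real matrix $\mathcal T_*$, and suppose that*

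$$
|r_*^Tp(\mathcal T_*)^2r_*|<\|p(\mathcal T_*)r_*\|_2^2\qquad\text{for all nonzero }p\in\Pi_k.\tag{13}
$$

*Then, for all $(\mathcal T,r)$ in a neighborhood of $(\mathcal T_*,r_*)$, the residuals of GMRES($k$) for $\mathcal T$ started at $r$ converge to a nonzero vector.*

*Proof.* Put $X=(\mathcal Tr,\dots,\mathcal T^kr)$, $G=X^TX$, $\eta=X^Tr$ and $\widehat G=(r^T\mathcal T^{i+j}r)_{i,j=1}^k$. A star denotes the value at $(\mathcal T_*,r_*)$. We have $\eta_*=0$, and (13) says that $-G_*\prec\widehat G_*\prec G_*$. In particular $G_*$ is positive definite, and $\widehat G_*G_*^{-1}$ has norm less than $1$ with respect to $|\eta|=\|G_*^{-1/2}\eta\|_2$.

Near the starred point, a cycle produces $r^+=r-XG^{-1}\eta$. The new value of $\eta$ is

$$
\eta^+=\eta-(G+\widehat G)G^{-1}\eta+O(|\eta|^2)=-\widehat GG^{-1}\eta+O(|\eta|^2).
$$

Hence there are $\theta<1$, $\Gamma>0$ and $0<\varepsilon<\|r_*\|_2$ such that

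$$
|\eta^+|\le\theta|\eta|,\qquad \|r^+-r\|_2\le\Gamma|\eta|
$$

whenever $\|\mathcal T-\mathcal T_*\|_2<\varepsilon$ and $\|r-r_*\|_2<\varepsilon$. For such $\mathcal T$, the open condition

$$
\|r-r_*\|_2+\frac{\Gamma|\eta|}{1-\theta}<\varepsilon
$$

is preserved by each cycle, and it holds at the starred point. Under this condition the residuals form a Cauchy sequence that stays within $\varepsilon$ of $r_*$. ∎

**Theorem 2.** *Suppose that $(\alpha+\beta)/2>\tau_k$. For either left or right preconditioning, there are a matrix $\mathcal A_*\in\mathcal S(a)$ with $A=aI$ and $C=0$, and a vector $b_*$, with the following property. For all $(\mathcal A,b)$ sufficiently close to $(\mathcal A_*,b_*)$, GMRES($k$) with preconditioner $\mathcal P$ and zero initial guess does not converge to the solution.*

*Proof.* Choose $s'\in(\tau_k,s)$ and put $d'^2=s'^2-\alpha\beta>0$. Take $L$ from Lemma 2(ii), and let $L_1=L+c/\omega$. The function $\Delta$ of Lemma 2(iii) is then $LL_1+d'^2$. Define

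$$
Y=\frac{L+L_1}{\Delta},\qquad\text{so that}\qquad \frac1Y=\Big(\frac1L+\frac1{L_1}\Big)^{-1}+\frac{d'^2}{L+L_1}.
$$

The second formula shows that $\operatorname{Re}Y>0$ for $\operatorname{Re}\omega>0$. Since $Y$ is odd, real and rational, it is a Foster function. It vanishes at infinity and at every pole of $L$, including $0$. Consequently $Y=\omega S_1(v)$, where

$$
S_1=\frac{2\ell-c/v}{\Delta}=\sum_{j=1}^m\frac{\rho_j}{v_j-v},\qquad \rho_j>0.
$$

The $v_j$ are distinct positive zeros of $\Delta$. We have $m>k$, because $S_1$ vanishes at the positive poles of $\ell$.

Let $-\gamma_0/v$ be the principal part of $\ell$ at $0$. Then $S_1(0)=(c+2\gamma_0)/(\gamma_0(c+\gamma_0))$, and partial fractions give

$$
S_2:=\ell S_1+\frac1v=\sum_{j=1}^m\frac{\rho_j\ell(v_j)}{v_j-v}-\frac{\rho_0}{v},\qquad \rho_0=\frac{\gamma_0}{c+\gamma_0}>0.
$$

By $F\equiv s'-\omega\ell$ and Lemma 2(iii),

$$
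FS_1+\omega S_2\equiv\frac{s'Y-1}{\omega}\equiv0.\tag{14}
$$

Put $\sigma_j=\sqrt{v_j}$, and define $\mathcal A_*$ by

$$
A=aI_{m+1},\qquad B=\big(\operatorname{diag}(\sigma_1,\dots,\sigma_m)\ \ 0\big),\qquad C=0.
$$

After a permutation, $\mathcal T_*$ is the direct sum of the $T_{\sigma_j}$ and one scalar block. On the scalar block, $\Theta=a/(a+\alpha\lambda)$, and hence $F\Theta=c/\omega$.

Two real $2\times2$ matrices are orthogonally similar if they have the same trace, the same determinant and, up to sign, the same skew-symmetric part. Indeed, their symmetric parts then have the same eigenvalues, and once these parts are diagonal, conjugation by $\operatorname{diag}(1,-1)$ adjusts the sign.

Let $h_j=v_j\ell(v_j)$. From $\Delta(v_j)=0$ we get $h_j(c-h_j)=-d'^2v_j$. Hence $Z_{\sigma_j}$ is orthogonally similar to

$$
\begin{pmatrix}h_j&-\xi_j^-\\ \xi_j^+&c-h_j\end{pmatrix},\qquad \xi_j^\pm=\sigma_j\Big(s\pm\sqrt{s^2-s'^2}\Big).
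$$

Note that $\xi_j^+>\xi_j^->0$. Let $e^{(j)}$ be the first vector of the corresponding orthonormal basis. Let $r_*$ have the component $\sqrt{\rho_j/v_j}\,e^{(j)}$ in the $j$th block and $\sqrt{\rho_0/c}$ in the scalar block. By (8), $F\,r_*^T\Theta r_*=FS_1+\omega S_2$. Thus $r_*$ is stagnant by (14) and (5).

It remains to verify (13). Let $p\in\Pi_k$ be nonzero, and write $p(T_{\sigma_j})=x_jI+y_j(Z_{\sigma_j}-h_jI)$ with real $x_j,y_j$. Then

$$
(e^{(j)})^Tp(T_{\sigma_j})^2e^{(j)}=x_j^2-y_j^2\xi_j^+\xi_j^-,\qquad
\|p(T_{\sigma_j})e^{(j)}\|_2^2=x_j^2+y_j^2(\xi_j^+)^2 .
$$

The scalar block contributes the same amount to both quadratic forms in (13). So (13) holds as soon as some $y_j$ is nonzero.

To see that this is the case, put $\chi=\det T_\sigma=\sigma^2/(\omega_0^2+\sigma^2)$. Then

$$
\operatorname{tr}T_\sigma=\frac c{\omega_0^2}+\Big(2-\frac c{\omega_0^2}\Big)\chi,
$$

and the coefficient of $\chi$ is positive. By the Cayley–Hamilton theorem and induction, $T_\sigma^i=q_i(\chi)T_\sigma-\chi q_{i-1}(\chi)I$ for $i\ge1$, where $q_0=0$ and $q_i$ has degree exactly $i-1$. Thus $p(T_\sigma)$ is a scalar matrix only if $\chi$ is a zero of a nonzero polynomial of degree less than $k$. The $\sigma_j$ give more than $k$ distinct values of $\chi$, so some $y_j$ is nonzero.

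For left preconditioning, take $b_*=(\Omega+\mathcal A_*)r_*$ and apply Lemma 5. The preconditioned matrix and the initial residual depend continuously on $(\mathcal A,b)$, which gives the assertion. For right preconditioning, note that each $T_{\sigma_j}$ is orthogonally similar to its transpose. By (4), the right-preconditioned matrix is then orthogonally similar to $\mathcal T_*$. We take for $b_*$ the image of $r_*$ under this similarity. ∎

**Remark 1.** The neighborhood in Theorem 2 contains a nonempty open set of problems with $\lambda_{\min}(A)>a$ and $C$ positive definite. The failure therefore needs neither a singular $C$ nor a finely tuned right-hand side. The theorem also shows that (3) remains necessary in the setting $C=0$ of [6].

We say that GMRES($k$) is *safe on* $\mathcal S(a)$ if the conclusion of Theorem 1 holds for every matrix of that class. By Theorems 1 and 2, this is equivalent to (3).

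**Theorem 3.** *Let $\alpha\ge0$ and $\beta,a>0$, and put*

$$
k_*=\frac{(\sqrt\alpha-\sqrt\beta)^2}{2\sqrt\beta\,\big(\sqrt{a+\alpha}-\sqrt\alpha\big)}.
$$

*(i) GMRES(1) is safe on $\mathcal S(a)$ if and only if $(\alpha-\beta)^2\le4a\beta$.*

*(ii) GMRES(2) is safe on $\mathcal S(a)$ if and only if $(\alpha+\beta)(a+2\alpha)\le4\sqrt\beta\,(a+\alpha)^{3/2}$.*

*(iii) GMRES($k$) is safe on $\mathcal S(a)$ if $k\ge k_*$, and it is not safe if $k\le k_*/2$.*

*(iv) For any fixed $k$, GMRES($k$) converges for all problems (1) if and only if $\alpha=\beta$.*

*Proof.* From (6) we find $f_0=\omega_0$ and $f_1=\omega_0a/(a+2\alpha)$. Since $\tau_1=f_0$ and $\tau_2=f_0+f_1$, this gives (i) and (ii).

For (iii), use (7) together with

$$
s-\sqrt{\alpha\beta}=k_*\big(\omega_0-\sqrt{\alpha\beta}\big),\qquad \frac c{\omega_0}<2\big(\omega_0-\sqrt{\alpha\beta}\big).
$$

Finally, $k_*=0$ if $\alpha=\beta$, and otherwise $k_*\to\infty$ as $a\to0$. This proves (iv). ∎

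**Remark 2.** Convergence for $\alpha=\beta$ also follows from the classical fact that the shift-splitting iteration matrix is nonexpansive (cf. [2]). This gives a simple remedy for unequal positive shifts. Apply GMRES to the scaled matrix $\Omega^{-1/2}\mathcal A\Omega^{-1/2}$ with the preconditioner $\Omega^{-1/2}\mathcal P\Omega^{-1/2}$. Both shifts are now equal to $1$, so every restart length gives convergence.

This scaling is not available for the relaxed preconditioner. There the criterion takes its simplest form.

**Theorem 4.** *With the RMGSS preconditioner, GMRES($k$) is safe on $\mathcal S(a)$ if and only if $\beta\le4k^2a$.*

*Proof.* For $\alpha=0$ the two bounds in (7) coincide. Hence $\tau_k=k\sqrt{a\beta}$, and (3) becomes $\beta/2\le k\sqrt{a\beta}$. ∎

## 3 Numerical examples

The computations in this section can be checked by hand. We begin with exact stagnation for RMGSS. Take $\beta=100$, $k=2$ and

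$$
A=I_3,\qquad B=\begin{pmatrix}2&0&0\\0&10&0\end{pmatrix},\qquad C=0,
$$

so that $\beta>4k^2a=16$. The eigenvalues of $\mathcal T$ are $1,1,1,t_1,t_2$, with $t_1=1/26$ and $t_2=1/2$. For $r=(x;y)$ and $(\sigma_1,\sigma_2)=(2,10)$, we have

$$
r^T\mathcal T^jr=\|x\|_2^2+\sum_{i=1}^2\Big(t_i^jy_i^2+\sigma_i(1-t_i^j)x_iy_i\Big).
$$

Choose $x=(26;4;\sqrt{332})$ and $y=(-26;10)$. Then

$$
r^T\mathcal Tr=1024-1274+250=0,\qquad r^T\mathcal T^2r=1024-1349+325=0 .
$$

With $b=\mathcal Pr$, left-preconditioned GMRES(2) never leaves the zero initial guess. Yet all eigenvalues of $\mathcal T$ are positive, and full GMRES terminates in three steps.

Table 1 applies Theorems 3 and 4 and the bounds (7) to the three parameter choices of [20].

**Table 1.** Safety of GMRES(5) on $\mathcal S(a)$.

| Preconditioner | $(\alpha,\beta)$ | Safe for | Not safe for |
|---|---|---|---|
| MGSS | $(0.001,\,0.001)$ | all $a>0$ | none |
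| MGSS | $(0.01,\,0.001)$ | $a\ge3.2\times10^{-3}$ | $a\le1.5\times10^{-3}$ |
| RMGSS | $(0,\,0.001)$ | $a\ge10^{-5}$ | $a<10^{-5}$ |

For comparison, the smallest eigenvalue of the bilinear Dirichlet stiffness matrix on a uniform $g\times g$ grid of a square is

$$
\tfrac43\Big(1-\cos\frac\pi g\Big)\Big(2+\cos\frac\pi g\Big).
$$

This is about $4.8\times10^{-3}$ for $g=64$ and $1.2\times10^{-3}$ for $g=128$. The threshold for the unequal shifts thus lies between the two finest grids used in [20]. This does not conflict with the convergence reported there. Theorem 2 concerns the worst problems in the class, and those experiments use one particular problem with inexact inner solves.

## 4 Conclusion

With exact solves and the Euclidean inner product, restarted GMRES inherits the unconditional convergence of the generalized shift-splitting iteration only when the two shifts are equal. For other shifts, the Toeplitz criterion (3) gives exactly the restart lengths that guarantee convergence for all problems with $\lambda_{\min}(A)\ge a$. Every shorter restart fails on an open set of data. For the relaxed preconditioner the criterion reduces to $\beta\le4k^2a$. The results do not give a convergence rate that is uniform over the class, and they do not cover inexact inner solves.
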